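\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\AoI}{\overline{AoI}}
\newcommand{\Out}{\overline{Out}}

\begin{document}

\title{The Price of Sharing an Access Point: Additive Bounds for AoI and Timely-Throughput over Independent Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point that observes its ON-OFF channels serves sensors, which want a low age-of-information (AoI), and live video streams, which want a low outage rate. This paper asks how much their total weighted cost must exceed what it would be if each client had an access point of its own. For stationary and mutually independent clients, we bound this price of sharing uniformly over all channel laws. Let $\theta_n$ be the square root of the weight of client $n$, multiplied, for a stream, by its single-client timely-throughput. A causal policy that uses no channel statistics pays at most $\theta_n\theta_k$ per pair of streams, $\sqrt2\,\theta_n\theta_k$ per sensor--stream pair, and $2\theta_n\theta_k$ per pair of sensors. The first two coefficients are optimal. The optimal third coefficient is $\sqrt2$ for two sensors and lies between $\sqrt2$ and $2$ for more. In particular, $N$ independent sensors can each be kept within $N-1$ slots of their single-client AoI. In contrast, the variance-weighted-deficit policy of second-order network optimization can pay an unbounded price on two independent Gilbert-Elliott channels.
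\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{cheduling} over fading channels looks very different with one client and with several. A single client should be served whenever its channel is ON, and its age-of-information (AoI) or timely-throughput can be computed from its own channel. With several clients, the scheduler faces a decision process whose state contains every channel, every age, and every packet queue. One might expect channel memory and contention to compound each other, since a client that loses one slot to a competitor may then have to wait through a long fade.

Guo, Nakhleh, Hou, Kompella, and Kam \cite{guo} approach this problem through the means and temporal variances of the delivery processes. Their network contains both real-time sensors and live video streams. They approximate the cost of each client by a second-order formula, check the formulas first on a single client, and then optimize their sum with the variance-weighted-deficit (VWD) policy. The step from one client to many suggests a question that involves no approximation: how far can the optimal cost of the shared network be from the sum of the single-client costs?

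We call this difference the \emph{price of sharing}. Our main result is that, for stationary and mutually independent clients, fading and contention do not compound. The price is at most a sum of explicit terms, one for each pair of clients, and each term is bounded in terms of the two weights alone. No mixing or Markov assumption is needed. The coefficients for pairs that involve a video stream are optimal, and so is the coefficient for a pair of sensors when there are two sensors. With three or more sensors, we determine that coefficient only up to a factor of $\sqrt2$.

The main ingredient is a policy that we call the \emph{gap-weighted lottery}. Each ON sensor bids in proportion to the time since its channel was last ON, and the slot goes to a random sensor with probability proportional to its bid. The bids ignore past deliveries, so they stay independent across clients, and their means are the same for every channel law. With $N$ equally weighted sensors, the expected age of each sensor is within $N-1$ slots of its single-client age. This holds in every slot, even conditionally on the whole sample path of its own channel.

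The result also shows which second-order statistics govern AoI over independent Gilbert-Elliott channels. The capacity region of \cite{guo} uses only the temporal variance of the union of all channels. We find that the means and temporal variances of the \emph{individual} channels determine the optimal AoI up to an additive constant. VWD has no such guarantee. On two slow channels, its price is unbounded for every choice of its parameters. On two oscillating channels, with the parameters prescribed in \cite{guo}, even its ratio to the optimum is unbounded.

Section~\ref{sec:model} defines the model. Section~\ref{sec:example} studies single clients and VWD. Section~\ref{sec:outer} proves lower bounds, and Section~\ref{sec:inner} constructs the policy. Section~\ref{sec:dep} treats dependent channels. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conclusion} concludes.

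\section{System Model for the Price of Sharing}\label{sec:model}

We use the network of \cite{guo}, with more general channels. One access point (AP) serves sensors $n=1,\dots,I$ and video streams $n=I+1,\dots,I+J=N$. Let $X_n(t)$ indicate that channel $n$ is ON in slot $t$, and let $Z_n(t)$ indicate that client $n$ is served. A policy must satisfy $Z_n(t)\le X_n(t)$ and $\sum_nZ_n(t)\le1$. A \emph{causal} policy sees the channels and packet arrivals up to and including the current slot, and may randomize. A \emph{clairvoyant} policy also sees their future.

Each $X_n$ is a stationary process. Finite-state Markov channels in steady state are a special case. Time ranges over all integers, and we analyze our policies in steady state.

\subsection{Real-Time Sensing Clients}

For a $\{0,1\}$-valued process $X$, define its age by
\[
A^X(t):=1+t-\max\{s\le t: X(s)=1\}.
\]
The age of sensor $n$ is $A_n:=A^{Z_n}$, and
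\[
\AoI_n:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[A_n(t)].
\]
If the sensor were alone, its age would be $A_n^0:=A^{X_n}$. We call $a_n:=E[A_n^0(0)]$ its \emph{solo AoI} and assume that it is finite.

In \cite{guo}, updates are generated with probability $\lambda_n$ per slot, independently of the schedule. This adds $1/\lambda_n-1$ to both $\AoI_n$ and $a_n$, so we take $\lambda_n=1$.

\subsection{Live Video Streaming Clients}

Stream $n$ generates a packet every $w_n$ slots, with a uniformly random offset that is independent of its channel. Each packet expires $\ell_nw_n$ slots after it is generated. The timely-throughput is the lower limit of the expected number of timely deliveries per slot. The outage rate $\Out_n$ is $1/w_n$ minus the timely-throughput.

The \emph{solo schedule} of the stream sends its oldest unexpired waiting packet, if there is one, in every ON slot. Its backlog is bounded and follows a monotone recursion. Starting it empty at time $-k$ and letting $k\to\infty$ therefore gives a stationary version \cite{loynes}. Let $Y_n(t)$ indicate that this version sends a packet in slot $t$. The solo timely-throughput is $s_n:=E[Y_n(0)]\le1/w_n$, and the solo outage rate is $o_n:=1/w_n-s_n$.

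\subsection{Problem Formulation}

Given positive weights $\alpha_n$ and $\beta_n$, the cost of a policy and the solo cost are
\begin{align*}
C&:=\sum_{n\le I}\alpha_n\AoI_n+\sum_{n>I}\beta_n\Out_n,\\
C^0&:=\sum_{n\le I}\alpha_na_n+\sum_{n>I}\beta_no_n.
\end{align*}
For fixed delays $\ell_n$, the cost $C$ is the objective of \cite{guo} before any approximation, up to a constant.

\begin{definition}[Price of sharing]
The price of sharing of a policy is $C-C^0$. $\Box$
\end{definition}

Except in Section~\ref{sec:dep}, we assume that \emph{the clients are mutually independent}. This covers both their channels and their offsets. Put
\[
\theta_n:=\sqrt{\alpha_n}\quad(n\le I),\qquad \theta_n:=s_n\sqrt{\beta_n}\quad(n>I).
\]
Let $\Theta_{ss}$, $\Theta_{sv}$, and $\Theta_{vv}$ be the sums of $\theta_n\theta_k$ over unordered pairs of two sensors, of a sensor and a stream, and of two streams, respectively.

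\section{Single-Client Models and a Motivating Example}\label{sec:example}

\subsection{Gaps of a Stationary Channel}

The \emph{gap process} of a $\{0,1\}$-valued process $X$ is
\[
G(t):=X(t)\big(t-\max\{s<t:X(s)=1\}\big).
\]
We write $G_n$ for the gap process of $X_n$. The next lemma is a form of Kac's recurrence theorem \cite{kac}.

\begin{lemma}\label{lem:kac}
Let $X$ and $f\ge0$ be jointly stationary, with $A^X(0)$ almost surely finite. Then
\begin{equation}
E[f(0)]=E\Big[\sum_{k=1}^{G(0)}f(-k)\Big].\label{eq:transport}
\end{equation}
In particular, $E[G(0)]=1$ and $E[G(0)^2]=2E[A^X(0)]-1$.
\end{lemma}
\begin{proof}
The probability that $k$ consecutive slots are all OFF tends to zero, so there is almost surely an ON slot after slot $0$. The first one is slot $k$ exactly when $G(k)\ge k$. Hence
\[
E[f(0)]=\sum_{k\ge1}E\big[f(0)1\{G(k)\ge k\}\big].
\]
Shifting the $k$-th term by $k$ slots gives (\ref{eq:transport}). Taking $f=1$ gives $E[G(0)]=1$, and taking $f=A^X$ gives $E[A^X(0)]=E[G(0)(G(0)+1)]/2$.
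\end{proof}

\subsection{The Solo AoI of a Gilbert-Elliott Channel}

A Gilbert-Elliott channel turns OFF with probability $p$ and turns ON with probability $q>0$. Its mean is $m=q/(p+q)$. Its temporal variance, the limit of $Var(\sum_{t=1}^TX(t))/T$, is
\[
v^2=m(1-m)\frac{2-p-q}{p+q}.
\]
In \cite{guo}, the AoI of a delivery process with mean $\mu$ and temporal variance $\sigma^2$ is approximated by
\[
F(\mu,\sigma^2):=\frac12\Big(\frac{\sigma^2}{\mu^2}+\frac1\mu+1\Big).
\]
The ON slots of this channel form a renewal process, and for a single client the approximation is exact.

\begin{lemma}\label{lem:GE}
A sensor with a Gilbert-Elliott channel has solo AoI $a=1+(1-m)/q=F(m,v^2)$.
\end{lemma}
\begin{proof}
For $k\ge1$, the solo age exceeds $k$ with probability $(1-m)(1-q)^{k-1}$. Summing gives the first equality. The second follows from $1/m=1+p/q$ and $v^2/m^2=2(1-m)/q-p/q$.
\end{proof}

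\subsection{The Price of Sharing under VWD}

VWD has parameters $(\mu_n,\sigma_n)$. It maintains the deficits $d_n(t)=t\mu_n-\sum_{\tau=1}^tZ_n(\tau)$ and serves the ON client with the largest $d_n(t-1)/\sigma_n$.

Consider two sensors with $\alpha_1=\alpha_2=1$ and independent, identically distributed Gilbert-Elliott channels with $p=q$. The inner bound of \cite{guo} requires
\begin{equation}
\mu_1+\mu_2=\tfrac34,\qquad \mu_n<\tfrac12,\qquad \sigma_n>0.\label{eq:admissible}
\end{equation}
The parameters prescribed there minimize $\sum_nF(\mu_n,\sigma_n^2)$ subject to (\ref{eq:admissible}), $\mu_n\le\frac12-\delta$, and $\sigma_1+\sigma_2\ge v_{\{1,2\}}$. Here $\delta>0$ is a small margin, and $v_{\{1,2\}}^2$ is the temporal variance of $\max(X_1,X_2)$.

\begin{theorem}\label{thm:vwd}
There is an absolute constant $c>0$ such that the following hold in this two-sensor network for $0<\epsilon\le1/200$.
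\begin{enumerate}
\item If $p=q=\epsilon$, then VWD has $C-C^0\ge c/\epsilon$ for all parameters satisfying (\ref{eq:admissible}).
\item If $p=q=1-\epsilon$ and $0<\delta\le1/16$, then VWD with the prescribed parameters has $C\ge c/\epsilon$.
\end{enumerate}
\end{theorem}

For comparison, Theorem~\ref{thm:main} below gives $C\le C^0+\sqrt2$ in both cases. By Lemma~\ref{lem:GE}, $C^0=2+1/\epsilon$ in the first case and $C^0<3.01$ in the second.

\begin{proof}
Let $\rho_n$ be proportional to $1/\sigma_n$ with $\rho_1+\rho_2=1$, and let $\Delta:=\rho_1d_1-\rho_2d_2$. When both channels are ON, VWD serves sensor 1 if $\Delta>0$ and sensor 2 if $\Delta<0$. Since $\frac14<\mu_n<\frac12$, $\Delta$ changes by at most $\frac34$ per slot, and it increases by at least $\frac14$ when sensor 2 is served.

Let $L:=\lceil1/\epsilon\rceil$. Consider a symmetric two-state chain with flip probability in $[\epsilon,2\epsilon]$. From either state, each of the following events has probability bounded below by an absolute constant: being in a specified state after $L$ steps, flipping exactly once in $L$ steps, and not flipping for $80L$ steps. We divide time into blocks and condition on the history at the start of a block.

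1) Use blocks of $10L$ slots. By symmetry, assume that $\Delta\ge0$ at the start. Consider the event that channel 2 is ON from slot $L$ to the end of the block, while channel 1 is OFF from slot $L$ to slot $8L$, turns ON by slot $9L$, and then stays ON. Its probability is bounded below.

On this event, $\Delta\ge-\frac34L+\frac74L=L$ when channel 1 turns ON. Sensor 2 is then ON but unserved for $L$ consecutive slots. This contributes at least $L^2/2$ to $\sum_t(A_2(t)-A_2^0(t))$. Since $A_n\ge A_n^0$ in all slots, dividing by the block length proves the claim.

2) We first find the prescribed parameters. With $\xi_n:=1-2X_n$, both channels are OFF exactly when the indicator $(1+\xi_1+\xi_2+\xi_1\xi_2)/4$ equals one. The processes $\xi_1$, $\xi_2$, and $\xi_1\xi_2$ are mutually uncorrelated. The last has autocorrelation $\eta^{|k|}$, where $\eta=(1-2\epsilon)^2$. Writing $v=v_{\{1,2\}}$, we obtain
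\[
v^2\ge\frac1{16}\cdot\frac{1+\eta}{1-\eta}\ge\frac1{64\epsilon}>3.
\]
For fixed means, the Cauchy-Schwarz inequality shows that the optimal $\sigma_n$ is $v\mu_n^2/(\mu_1^2+\mu_2^2)$. With $y:=\mu_1\mu_2\in[\frac18,\frac9{64}]$, it remains to minimize
\[
\frac{v^2}{9/16-2y}+\frac3{4y}.
\]
The derivative in $y$ is at least $2(16/5)^2v^2-48>0$. The optimal means are therefore as unequal as possible. Up to relabeling, $\mu_1=\frac12-\delta$, $\mu_2=\frac14+\delta$, and $\rho_2\ge\frac12$.

Say that a channel \emph{slips} when it repeats its previous state. Slips are independent and have probability $\epsilon$. Call the channels \emph{aligned} if $X_1=X_2$ and \emph{opposed} otherwise. Alignment flips with probability $2\epsilon(1-\epsilon)$ per slot. While the channels are opposed and do not slip, each pair of slots serves each sensor once and raises $\Delta$ by $\rho_2/2-2\delta\ge\frac18$.

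Use blocks of $83L$ slots. If $\Delta\le-2L$ at the start, require that the channels be aligned after $L$ slots. Then $\Delta\le-L$. Otherwise, require that they be opposed after $L$ slots, not slip for $80L$ slots, and be aligned $L$ slots later. Then $\Delta\ge-2L-\frac34L+5L-\frac34L\ge L$. In either case, also require no slips in the next $L$ slots.

These events have probability bounded below. During the last $L$ slots, the channels are aligned and $\Delta$ keeps its sign, so one sensor is never served. Its ages in these slots sum to at least $L^2/2$, which proves the claim.
\end{proof}

\section{Outer Bounds on the Cost}\label{sec:outer}

The bounds in this section hold for all policies, including clairvoyant ones. We start with two standard facts.

\begin{lemma}\label{lem:outer}
Every policy has $\AoI_n\ge a_n$ and $\Out_n\ge o_n$, and hence $C\ge C^0$. If sensor $n$ is served $K_n$ times in slots $1,\dots,T$, then
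\begin{equation}
\frac1T\sum_{t=1}^TA_n(t)\ge\frac12\Big(\frac T{K_n+1}+1\Big).\label{eq:count}
\end{equation}
\end{lemma}
\begin{proof}
We have $A_n\ge A_n^0$ because $Z_n\le X_n$. For unit-length packets and a given set of usable slots, earliest-deadline-first maximizes the number of timely deliveries \cite{glover}. Thus no policy exceeds the solo schedule in slots $1,\dots,T$ by more than the bounded number of packets that are unexpired at the start.

Finally, the deliveries cut the horizon into at most $K_n+1$ intervals. An interval of length $b$ contributes at least $b(b+1)/2$ to the sum of ages. Convexity gives (\ref{eq:count}).
\end{proof}

We next show that independent channels can force a separate payment for every pair of clients. For a pair of streams, let $c_{nk}:=\min(\theta_n,\theta_k)^2$. For any other pair, let $n$ be its sensor, or the sensor with the smaller $\theta$ if there are two, and let
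\[
c_{nk}:=\big(\sqrt2\,\theta_n\theta_k-\theta_n^2/2\big)^+.
\]

\begin{theorem}\label{thm:lower}
Fix $I$ and $J$ with $N\ge2$, positive numbers $\theta_1,\dots,\theta_N$, and an integer $P\ge2$. There is a network with these values of $\theta_n$ and with independent, periodic, finite-state Markov channels in which every policy has
\[
C-C^0\ge(1-1/P)^{N-2}\sum_{\{n,k\}}c_{nk}.
\]
\end{theorem}
\begin{proof}
Let each channel be ON once every $P$ slots, with independent uniform phases. A sensor has $a_n=(P+1)/2$, and we set $\alpha_n=\theta_n^2$. For a stream, set $w_n=P$, $\ell_n=1$, and $\beta_n=P^2\theta_n^2$. It then has $s_n=1/P$ and $o_n=0$.

Fix the phases and a horizon $T$. All $o(1)$ terms below are uniform over sample paths as $T\to\infty$. The time-average cost of each client is at least its solo cost minus $o(1)$. Suppose that $n$ and $k$ share a phase. If both are streams, their outage rates sum to at least $1/P-o(1)$, so they pay at least $Pc_{nk}-o(1)$ extra.

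Otherwise, let $n$ be the sensor in the definition of $c_{nk}$, and put $x:=P(K_n+1)/T$. By (\ref{eq:count}), sensor $n$ pays at least $P\theta_n^2(1/x-1)/2$ extra. Client $k$ loses at least $K_n$ of its ON slots. If $k$ is a stream, each lost slot costs one packet. If $k$ is a sensor, each lost slot leaves its age at least $P$ above its solo age for $P$ slots. In both cases, $k$ pays at least $P\theta_k^2x-o(1)$ extra. Since
\[
\frac{\theta_n^2}{2x}+\theta_k^2x\ge\sqrt2\,\theta_n\theta_k,
\]
the pair again pays at least $Pc_{nk}-o(1)$ extra.

The probability that $n$ and $k$ share a phase with each other and with no other client is $(1-1/P)^{N-2}/P$. The pairs for which this happens are disjoint. Taking expectations and letting $T\to\infty$ completes the proof.
\end{proof}

\section{Scheduling Policy with Additive Inner Bound}\label{sec:inner}

We now state the main result.

\begin{theorem}\label{thm:main}
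Suppose that the clients are stationary and mutually independent. There is a causal policy, which uses no channel statistics, such that
\begin{equation}
C-C^0\le\kappa\,\Theta_{ss}+\sqrt2\,\Theta_{sv}+\Theta_{vv},\label{eq:main}
\end{equation}
where $\kappa=\sqrt2$ if $I\le2$ and $\kappa=2$ if $I\ge3$. $\Box$
\end{theorem}

We make three observations before the proof. First, by Lemma~\ref{lem:outer}, the right side of (\ref{eq:main}) also bounds the gap to the best clairvoyant policy.

Second, Theorem~\ref{thm:lower} limits how far the coefficients can be reduced. Choose one pair, let all other $\theta$'s tend to zero, and let $P\to\infty$. Two streams with equal $\theta$'s show that the coefficient of $\Theta_{vv}$ must be at least $1$. A sensor $n$ with $\theta_n/\theta_k\to0$ shows that the other two must be at least $\sqrt2$. So every coefficient in (\ref{eq:main}) is optimal, with the possible exception of $\kappa$ for $I\ge3$.

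Third, \cite{guo} also allows each delay to be chosen at a cost $\gamma_n\ell_n^2$. Each stream can then choose $\ell_n$ to minimize its own solo cost $\beta_no_n+\gamma_n\ell_n^2$. The result is within the right side of (\ref{eq:main}) of the joint optimum over delays and policies.

The policy has two stages. The first assigns slots among the sensors. The second decides between the chosen sensor and the streams.

\subsection{Three Tools}

Let $Z\le X$ be $\{0,1\}$-valued processes and fix a slot $t$. Let $t_0>t_1>\cdots$ be the slots up to $t$ in which $X=1$, and put $g_j:=t_j-t_{j+1}$. Then
\begin{equation}
A^Z(t)-A^X(t)=\sum_{i\ge0}g_i\,1\{Z(t_0)=\dots=Z(t_i)=0\}.\label{eq:lookback}
\end{equation}
We therefore need the probability of losing several slots in a row, when the competition in those slots may be arbitrarily dependent. The next lemma shows that constant competition is the worst case. Both parts are instances of Lorentz's rearrangement inequality \cite{lorentz}.

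\begin{lemma}\label{lem:lorentz}
Let $W_0,\dots,W_i$ each have the law of $W\ge0$.
\begin{enumerate}
\item If each $\phi_j:[0,\infty)\to[0,1]$ is nondecreasing, then
\[
E\Big[\prod_j\phi_j(W_j)\Big]\le E\Big[\prod_j\phi_j(W)\Big].
\]
\item If each $\psi_j$ is continuous and nonincreasing, with $\psi_j(0)=1$ and $\psi_j(\infty)=0$, then
\[
E\Big[\Big(1-\sum_j\psi_j(W_j)\Big)^+\Big]\le E\Big[\Big(1-\sum_j\psi_j(W)\Big)^+\Big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1) The probability that $\phi_j(W_j)>y_j$ for all $j$ is at most $\min_jProb(\phi_j(W)>y_j)$. The events in this minimum are nested, so it equals the probability that $\phi_j(W)>y_j$ for all $j$. Integrate over $(y_j)\in[0,1]^{i+1}$.

2) Choose $z$ with $\sum_j\psi_j(z)=1$. Then
\[
\Big(1-\sum_j\psi_j(W_j)\Big)^+\le\sum_j\big(\psi_j(z)-\psi_j(W_j)\big)^+.
\]
The mean of the right side depends only on the marginal laws. When all $W_j$ are equal, the differences have a common sign and equality holds.
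\end{proof}

The third tool is systematic sampling \cite{madow}, which we implement by a \emph{counter} with value $U\in[0,1)$. In slot $t$, it adds a credit $x(t)\in[0,1]$ to $U$. If the sum is at least one, it \emph{fires} and subtracts one. We take $U$ to be uniform and independent of everything that determines the credits. Each update is a rotation modulo one, so this property holds in every slot once it holds in one.

Given the credits, the counter thus fires in slot $t$ with probability $x(t)$. It fails to fire throughout an interval $\mathcal T$ with probability
\begin{equation}
\Big(1-\sum_{t\in\mathcal T}x(t)\Big)^+.\label{eq:void}
\end{equation}
Stationary inputs give a jointly stationary firing process.

\subsection{The Gap-Weighted Lottery}

In slot $t$, sensor $n$ bids $\theta_nG_n(t)$, which is zero if its channel is OFF. If some bid is positive, the \emph{gap-weighted lottery} (GWL) selects a sensor with probability proportional to its bid, using fresh randomness in each slot.

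\begin{theorem}\label{thm:gwl}
In a network of stationary and mutually independent sensors, GWL satisfies, for all $n$ and $t$,
\[
E[A_n(t)\mid X_n]\le A_n^0(t)+\frac1{\theta_n}\sum_{k\ne n}\theta_k\quad\text{almost surely}.
\]
In particular, with $\pi_n:=\theta_n/\sum_k\theta_k$,
\begin{equation}
\AoI_n\le a_n+\frac1{\pi_n}-1.\label{eq:additive}
\end{equation}
\end{theorem}
\begin{proof}
Let $W(s):=\sum_{k\ne n}\theta_kG_k(s)$ be the total competing bid, and write $W=W(0)$. By Lemma~\ref{lem:kac}, $E[W]=\sum_{k\ne n}\theta_k$.

Condition on the whole process $X_n$, which fixes the $t_j$ and $g_j$ in (\ref{eq:lookback}). By independence and stationarity, each $W(t_j)$ still has the law of $W$. Given all channels, sensor $n$ loses the slots $t_j$ independently, with probabilities $\phi_j(W(t_j))$, where
\[
\phi_j(z):=\frac z{z+\theta_ng_j}.
\]
By (\ref{eq:lookback}) and part 1 of Lemma~\ref{lem:lorentz},
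\[
E[A_n(t)\mid X_n]-A_n^0(t)\le E_W\Big[\sum_{i\ge0}g_i\prod_{j\le i}\phi_j(W)\Big].
\]
The bids were chosen so that $g_i\phi_i(z)=(z/\theta_n)(1-\phi_i(z))$. The sum therefore telescopes, whatever the gaps are:
\begin{align*}
\sum_{i\ge0}g_i\prod_{j\le i}\phi_j(z)
&=\frac z{\theta_n}\sum_{i\ge0}\Big(\prod_{j<i}\phi_j(z)-\prod_{j\le i}\phi_j(z)\Big)\\
&\le z/\theta_n.
\end{align*}
Taking the mean over $z=W$ completes the proof.
\end{proof}

Equality holds in (\ref{eq:additive}) for the periodic channels of Theorem~\ref{thm:lower}, since $W(t_j)$ then does not depend on $j$.

No policy can improve (\ref{eq:additive}) to $a_n+c/\pi_n$ with $c<1/\sqrt2$ for all independent channels, even when every $\pi_n$ is small. To see this, take $2^j$ sensors with $\theta=2^{-j}$ for each $j=1,\dots,K$. Then $\sum_n\theta_n=K$, $\Theta_{ss}\ge(K^2-1)/2$, and $\sum_{\{n,k\}}\min(\theta_n,\theta_k)^2\le3K/2$. For large $P$, Theorem~\ref{thm:lower} forces a price of $K^2/\sqrt2-O(K)$, whereas $\sum_n\alpha_nc/\pi_n=cK^2$.

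\subsection{The Optimal Coefficient for Two Sensors}

For two sensors, one counter can replace the lottery. Let $H(l):=(1-l^2)/l$ for $0<l<1$. For $u>0$, let $l(u)$ be the solution of
\[
u^2=H(l)/H(1-l).
\]
The right side decreases strictly from $\infty$ to $0$. So $l(u)$ is unique, continuous, and decreasing from $1$ to $0$, and $l(u)+l(1/u)=1$. Since $H(l)H(1-l)=2+l(1-l)\ge2$, we have
\begin{equation}
H(l(u))\ge\sqrt2\,u.\label{eq:H}
\end{equation}

When both channels are ON, give sensor $n$ the share $x_n=1-l(\theta_nG_n/(\theta_kG_k))$, where $k$ is the other sensor. The two shares sum to one. A sensor that is ON alone has share one, and an OFF sensor has share zero. Feed $x_1$ to a counter. Serve sensor 1 when the counter fires, and otherwise serve sensor 2 if it is ON.

\begin{theorem}\label{thm:two}
For two stationary and independent sensors $n$ and $k$, this policy satisfies, for all $t$,
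\[
E[A_n(t)\mid X_n]\le A_n^0(t)+\frac{\theta_k}{\sqrt2\,\theta_n}\quad\text{almost surely}.
\]
\end{theorem}
\begin{proof}
In each slot, $U$ changes by $x_1-Z_1$, and $1-U$ changes by $x_2-Z_2$. Both quantities are uniform and stay in $[0,1]$. So, given the channels, (\ref{eq:void}) with a sensor's own shares bounds the probability that it is unserved throughout an interval.

Condition on $X_n$ and let $W(s):=\theta_kG_k(s)$, which has mean $\theta_k$. The share of sensor $n$ in slot $t_j$ is $\psi_j(W(t_j))$, where $\psi_j(z):=1-l(\theta_ng_j/z)$ and $\psi_j(0):=1$. By (\ref{eq:lookback}) and part 2 of Lemma~\ref{lem:lorentz}, it suffices to show that, for every $z\ge0$,
\begin{equation}
\sum_{i\ge0}g_ir_i\le\frac z{\sqrt2\,\theta_n},\qquad r_i:=\Big(1-\sum_{j\le i}\psi_j(z)\Big)^+.\label{eq:two}
\end{equation}

This is trivial for $z=0$. For $z>0$, put $r_{-1}:=1$, $u_i:=\theta_ng_i/z$, $l_i:=l(u_i)$, and $b_i:=1-l_i$. If $r_i>0$, then $r_{i-1}=r_i+b_i\le1$, so $r_i\le l_i$. By (\ref{eq:H}),
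\[
\frac{r_{i-1}^2-r_i^2}{r_i}=2b_i+\frac{b_i^2}{r_i}\ge2b_i+\frac{b_i^2}{l_i}=H(l_i)\ge\sqrt2\,u_i.
\]
Hence $\sqrt2\,u_ir_i\le r_{i-1}^2-r_i^2$, and this also holds when $r_i=0$. Summing over $i$ gives (\ref{eq:two}).
\end{proof}

\subsection{System with Both Kinds of Clients}

The slots that a sensor wins in the first stage form another stationary process. We can treat that process as a new channel and apply Lemma~\ref{lem:kac} again.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the first stage, ignore the streams. Run the policy of Theorem~\ref{thm:two} if $I=2$, and GWL otherwise. Let $Z_n'(t)$ indicate that sensor $n$ is selected. These processes are stationary and independent of the streams. Theorems~\ref{thm:gwl} and \ref{thm:two} give
\begin{equation}
\sum_{n\le I}\alpha_n\big(E[A^{Z_n'}(t)]-a_n\big)\le\kappa\,\Theta_{ss}.\label{eq:stage1}
\end{equation}
Let $G_n'$ be the gap process of $Z_n'$. By Lemma~\ref{lem:kac}, it has mean one.

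The AP also simulates the solo schedule of every stream. Among the streams with $Y_k(t)=1$, call one with the largest $\beta_k$ the \emph{leader}, breaking ties by index. Let $V(t)$ be the square root of the leader's weight, or zero if there is no leader. The process $V$ is stationary, and
\[
\bar V:=E[V(t)]\le\sum_{k>I}s_k\sqrt{\beta_k}=\sum_{k>I}\theta_k.
\]

In the second stage, each sensor has a new counter of its own. When $Z_n'(t)=1$, the counter of sensor $n$ receives the credit
\[
x_n(t):=\min\Big\{1,\frac{\theta_nG_n'(t)}{\sqrt2\,V(t)}\Big\},
\]
understood as one if $V(t)=0$. In other slots it receives zero. If a counter fires, its sensor is served. Otherwise the leader, if any, receives the packet that its solo schedule sends in this slot. That packet is unexpired and has not been sent before. Neither the first stage nor the solo schedules are updated with these outcomes.

We first bound the further cost to sensor $n$. Condition on $Z_n'$ and apply (\ref{eq:lookback}) with $X=Z_n'$. Use (\ref{eq:void}) and part 2 of Lemma~\ref{lem:lorentz}, with $\psi_j(z)=\min\{1,\theta_ng_j/(\sqrt2z)\}$. This reduces the problem to a constant value $V=z$. The excess age is zero for $z=0$. For $z>0$ it is
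\begin{align*}
&\sum_{i\ge0}g_i\Big(1-\frac{\theta_n(g_0+\dots+g_i)}{\sqrt2\,z}\Big)^+\\
&\qquad\le\int_0^\infty\Big(1-\frac{\theta_ny}{\sqrt2\,z}\Big)^+dy=\frac z{\sqrt2\,\theta_n}.
\end{align*}
The further weighted cost of sensor $n$ is therefore at most $\theta_n\bar V/\sqrt2$.

A stream exceeds its solo outage rate only through solo transmissions that are not carried out. By independence, the leaders displaced by sensor $n$ cost
\[
E[V(t)^2x_n(t)]\le\frac{\theta_n}{\sqrt2}E[V(t)G_n'(t)]=\frac{\theta_n\bar V}{\sqrt2}
\]
per slot. Summed over the sensors, these two costs total at most $\sqrt2\,\bar V\sum_{n\le I}\theta_n\le\sqrt2\,\Theta_{sv}$.

Finally, charge each stream that has $Y_n(t)=1$ but is not the leader to the pair that it forms with the leader. A pair $\{n,k\}$ is charged at most $\min(\beta_n,\beta_k)Y_n(t)Y_k(t)$. Its mean is $\min(\beta_n,\beta_k)s_ns_k\le\theta_n\theta_k$, so these charges total at most $\Theta_{vv}$. Adding (\ref{eq:stage1}) gives (\ref{eq:main}).
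\end{proof}

For sensors, we can now express the optimal cost through the second-order models of the individual channels.

\begin{corollary}\label{cor:second}
Consider sensors with independent Gilbert-Elliott channels of means $m_n$ and temporal variances $v_n^2$, and no streams. The optimal cost $C^*$, over either causal or clairvoyant policies, satisfies
\[
0\le C^*-\sum_n\alpha_nF(m_n,v_n^2)\le2\sum_{n<k}\sqrt{\alpha_n\alpha_k}.
\]
For sensors with arbitrary stationary independent channels, GWL has $C\le C^*+2\Theta_{ss}\le3C^*$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:outer} and Theorem~\ref{thm:gwl} give $C^0\le C^*\le C\le C^0+2\Theta_{ss}$. Lemma~\ref{lem:GE} then gives the first claim. By (\ref{eq:count}), $\sum_nK_n\le T$, and the Cauchy-Schwarz inequality, $C^*\ge(\sum_n\theta_n)^2/2\ge\Theta_{ss}$.
\end{proof}

\section{Dependent Channels}\label{sec:dep}

Independence cannot be dropped. Suppose that $N$ sensors of unit weight share a single channel process that is ON once every $P$ slots. By (\ref{eq:count}), every policy has $C\ge N(NP+1)/2$. The price is then at least $PN(N-1)/2$, which is unbounded in $P$. GWL still has a guarantee, expressed through the second moments of the gaps.

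\begin{theorem}\label{thm:dep}
For sensors with jointly stationary channels and finite solo AoIs, GWL satisfies
\[
\AoI_n\le\frac12+\sum_k\frac{\theta_k}{\theta_n}E[G_n(0)G_k(0)].
\]
Consequently, $C\le\frac12\sum_n\alpha_n+E[(\sum_n\theta_nG_n(0))^2]$.
\end{theorem}
\begin{proof}
Fix $n$. Let $b:=\theta_nG_n$, $S:=\sum_k\theta_kG_k$, and $x:=b/S$, with $x=0$ when $S=0$. By Lemma~\ref{lem:kac}, $E[S(0)^2]$ is finite. The excess $e:=A_n-A_n^0$ changes only in ON slots, so (\ref{eq:transport}) gives $E[e(0)]=E[e(-1)G_n(0)]$. Put
\[
K(s,t):=x(s)x(t)\prod_{\tau=s}^{t-1}(1-x(\tau)).
\]
By (\ref{eq:lookback}), the inequality $2yy'\le y^2+y'^2$, and stationarity,
\begin{align*}
\theta_n^2E[e(0)]&=\sum_{j\ge1}E[K(-j,0)S(-j)S(0)]\\
&\le\frac12E\Big[S(0)^2\sum_{j\ge1}\big(K(-j,0)+K(0,j)\big)\Big].
\end{align*}
Telescoping gives $\sum_jK(-j,0)\le x(0)$ and $\sum_jK(0,j)\le x(0)(1-x(0))$. Hence
\[
\theta_n^2E[e(0)]\le E[b(0)S(0)]-E[b(0)^2]/2.
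\]
By Lemma~\ref{lem:kac}, $\theta_n^2a_n=(E[b(0)^2]+\theta_n^2)/2$. Adding the last two relations proves the theorem.
\end{proof}

In the example above, this bound is $N/2+N^2P$, which is within a factor of two of the lower bound.

\section{Related Works}\label{sec:related}

The model, the joint objective, and VWD come from Guo et al.\ \cite{guo}, whose outage approximation builds on Hsieh and Hou \cite{hsieh}. Wang and Hou extend the second-order approach to throughput--AoI tradeoffs over unreliable channels \cite{wang25} and to multichannel networks \cite{wang26}. The AoI guarantees in this line of work concern the approximation $F$. Theorem~\ref{thm:vwd} does not contradict them, since it concerns the actual age.

Guarantees for the actual age are usually multiplicative and assume channels that are i.i.d.\ over time. Kadota et al.\ \cite{kadota} study randomized policies with fixed selection probabilities and obtain a factor of two. Square-root weights and lower bounds of the form (\ref{eq:count}) are standard in that literature, and GWL reduces to such a policy when the channels are always ON. Talak, Karaman, and Modiano \cite{talak} consider observed i.i.d.\ channels under general interference constraints. Their age-based policy uses no channel statistics and is within a factor of four of the optimum. For a single AP, Corollary~\ref{cor:second} gives a factor of three with arbitrary channel memory. Dedhia and Moharir \cite{dedhia} analyze randomized policies for a modified, channel-aware age metric. Wang et al.\ \cite{xwang} treat partially observed Markov channels as restless bandits. We are not aware of an earlier additive bound relative to single-client performance that holds uniformly over channels with memory.

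Several of our tools are classical. Besides the results of Kac \cite{kac} and Lorentz \cite{lorentz}, we use proportional lotteries \cite{lottery} and systematic sampling \cite{madow}. Rounding with one random offset also appears in online algorithms for TCP acknowledgment \cite{bjn}. The calculation for one colliding pair in Theorem~\ref{thm:lower} is the square-root tradeoff familiar from maintenance scheduling \cite{anily}. The new step is to use channel gaps as bids. This fixes the mean competition and, at the same time, makes the excess age telescope.

\section{Conclusion}\label{sec:conclusion}

For stationary and mutually independent clients, the joint AoI and outage problem separates into single-client problems, up to an additive term that is uniform over all channel laws. A causal policy attains this bound without knowing those laws. Its coefficients are optimal with at most two sensors and any number of streams. For three or more sensors, we do not know whether $\kappa=2$ can be lowered to $\sqrt2$.

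The bound is most useful when long fades make the solo cost large, since the policy is then nearly optimal. It does not imply near-optimality in other regimes. With $N$ reliable and equally weighted sensors, for example, GWL has AoI $N$, while round robin has $(N+1)/2$. It would be useful to find one policy that keeps the additive guarantee and matches the regular service of deficit policies when fading is fast.

\end{document}
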